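# The Optimal Rate of One-Class Leveraging with τ-Optimal Base Learners

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Rätsch, Mika, Schölkopf and Müller proved that the limit points of their barrier algorithm solve the one-class linear program if the hypothesis set is finite and the base learner is τ-optimal. Such a learner gains at least τ(x) in edge whenever a gain of x is possible. We determine how many calls to it are needed for accuracy ε. If τ(x)/x and x − τ(x) are nondecreasing, we obtain the exact asymptotics, including the leading constant. The algorithm attaining them does not know τ and accepts infinite hypothesis sets. The lower bound holds against randomized algorithms. For τ(x) = x²/4 the optimal order is ε⁻³, while the original algorithm needs order ε⁻⁵. For general τ, a second algorithm exploits the quality of the learner at scales below ε. It shows, for instance, that a learner which stops after gaining $\epsilon^{3/2}$ is asymptotically as good as an exact one.**

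*Keywords*— **Boosting, one-class classification, soft margin, inexact base learner, oracle complexity**

## I. INTRODUCTION

Leveraging algorithms solve large linear programs by requesting one column at a time from a base learner. Rätsch, Mika, Schölkopf and Müller [1] brought this approach to one-class classification. Their main result [1, Theorem 9] asks very little of the learner. If the best hypothesis beats the current one by $x$, the learner only has to gain $\tau(x)$, for an arbitrary continuous, strictly increasing $\tau$ with $\tau(0)=0$. For a finite, bounded, complementation closed hypothesis set, they conclude that every limit point of their algorithm is optimal. No rate is given.

This paper finds the best possible rate. Let $\nu$ be the quantile parameter, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$\psi=\frac{\phi(\Phi^{-1}(\nu))}{\nu},\qquad \kappa(\epsilon)=\max_{0\le\theta\le\epsilon}\Big[\big(\theta+\tau(\epsilon-\theta)\big)^2-\theta^2\Big].\tag{1}$$

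If $\tau(x)/x$ and $x-\tau(x)$ are nondecreasing, we show that $(1+o(1))\psi^2/\kappa(\epsilon)$ calls are necessary and sufficient for accuracy $\epsilon$, and that knowing $\tau$ does not help. For other $\tau$ one can do much better. We prove upper and lower bounds in which $\kappa(\epsilon)$ is replaced by the best value of $\kappa(\lambda\epsilon)/\lambda^2$, $0<\lambda\le1$. They agree asymptotically whenever a best $\lambda$ is much larger than $\epsilon\ln(1/\epsilon)$.

We also analyze the algorithm of [1] itself. The table shows worst-case numbers of calls for fixed $\nu$. The conditional gradient column is explained in Section II-C, and the other two are proved here.

| $\tau(x)$ | Algorithm of [1] | Conditional gradient analysis | Optimal |
|---|---|---|---|
| $\delta x$ | $\Theta(\delta^{-3}\epsilon^{-2})$ | $O(\delta^{-2}\epsilon^{-2})$ | $\Theta(\delta^{-1}\epsilon^{-2})$ |
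| $x^2/4$ | $\Theta(\epsilon^{-5})$ | $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |
| $\min(x,\epsilon^{3/2})$ | $\Omega(\epsilon^{-7/2})$ | $O(\epsilon^{-3})$ | $\Theta(\epsilon^{-2})$ |

Section II fixes the model and reviews earlier work. Section III constructs the barrier on which the two algorithms of Section IV are built. Section V proves the lower bound and collects the results in Theorem 9. We end with a short conclusion.

## II. ONE-CLASS LPS AND INEXACT BASE LEARNERS

### A. The Linear Program

We identify a function with its vector of values on the $N$ training patterns. Let $\mathcal H\subseteq[-1,1]^N$ be nonempty and let $\nu\in(0,1)$. The one-class program [1, Eq. (11)] maximizes, over $f\in\operatorname{conv}\mathcal H$, the soft margin

$$\mu(f)=\max_\rho\Big\{\rho-\frac1{\nu N}\sum_n[\rho-f_n]_+\Big\}=\min_{d\in\mathcal D}\langle d,f\rangle .$$

Here $\mathcal D$ is the set of probability vectors with entries at most $1/(\nu N)$. Let $\mu^*$ be the supremum of $\mu$ on $\operatorname{conv}\mathcal H$. We call $f$ an *$\epsilon$-solution* if $\mu(f)>\mu^*-\epsilon$. The *edge* of $h$ is $\langle d,h\rangle$. The best edge $\Gamma(d)=\sup_{h\in\mathcal H}\langle d,h\rangle$ satisfies $\Gamma(d)\ge\mu^*$ on $\mathcal D$.

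### B. τ-Optimal Base Learners

An algorithm starts with one element of $\operatorname{conv}\mathcal H$. A *call* consists of a weighting $d\in\mathcal D$ and a *reference* $f$, which is a convex combination of the functions known so far. A *τ-optimal* learner $\mathcal L$ returns some $h\in\mathcal H$ with

$$\langle d,h-f\rangle\ge\tau\big(\Gamma(d)-\langle d,f\rangle\big).\tag{2}$$

Its choice may depend on the history. The output of the algorithm is again a convex combination of known functions.

Condition (2) is [1, Eq. (23)], with the weights scaled to sum to one. We treat it as a property of the learner that holds for every call. Our algorithms use this freedom, since their reference is the latest answer and not the ensemble. Our analysis of the original algorithm (Proposition 10) needs (2) only for the calls of that algorithm.

We call $\tau$ on $[0,2]$ a *modulus* if $\tau(0)=0$, $\tau(x)>0$ for $x>0$, and both $\tau(x)$ and $x-\tau(x)$ are nondecreasing. All learners admitted in [1] are covered, because any $\tau$ allowed there dominates the modulus $\min_y\{\tau(y)+[x-y]_+\}$. A modulus is *regular* if $\tau(x)/x$ is nondecreasing. Every convex modulus is regular.

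From (1) we get $\epsilon\,\tau(\epsilon/2)\le\kappa(\epsilon)\le\min\{2\epsilon\,\tau(\epsilon),\epsilon^2\}$. For $0<\lambda\le1$ the function $\tau_\lambda(x)=\tau(\lambda x)/\lambda$ is also a modulus, and for it (1) gives

$$\kappa_\lambda(\epsilon)=\kappa(\lambda\epsilon)/\lambda^2 .$$

Let $T^*(\epsilon)$ be the least number of calls with which some algorithm, possibly randomized, finds an $\epsilon$-solution with probability at least $1/2$ for every $N$, $\mathcal H$, starting function and τ-optimal learner.

### C. Earlier Approaches

For an exact learner, $O(\epsilon^{-2}\ln(1/\nu))$ calls suffice [2], [3], [4], and these methods can be read as Frank–Wolfe algorithms [5]. Lower bounds of this type for exact oracles go back to Klein and Young [6].

The case $\tau(x)=\delta x$ is known as weak greedy selection [7] or as a multiplicatively inexact oracle [8]. The closest result that we know for nonsmooth objectives is due to Yurtsever et al. [9, Theorem 4.5]. After tuning, it gives $O(\delta^{-2}\epsilon^{-2})$ calls. The square arises because a conditional gradient step makes progress quadratic in the gain of the learner. For nonlinear $\tau$ we know of no published rate. The same reasoning leads to order $\tau(\epsilon/2)^{-2}$, which is the entry in the table.

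One can also repeat calls with fixed weights until the answer is nearly exact, as Braun et al. [10] do with augmentation oracles. This takes order $\epsilon^{-2}\int_{\epsilon/2}^2dx/\tau(x)$ calls. For a known power law it is within a logarithmic factor of the optimum. It does not identify the constant, and in the last row of the table it gives $\epsilon^{-7/2}$.

## III. A GAUSSIAN BARRIER

We replace the logistic weights of [1] by Gaussian ones. Gaussian potentials are familiar from BrownBoost and drifting games [11], [12]. The function $I$ below is the one in the martingale variation theorem of Mertens and Zamir [13] and in Bobkov's isoperimetric inequality [14].

Throughout, $\zeta\in(0,1/8]$ is a tolerance, and

$$q=\max\{1,|\Phi^{-1}(\nu)|\},\qquad B=4q\psi,\qquad \epsilon_0=\frac{\zeta^3}{500}\min\{1,\psi^2,\psi/q\}.$$

Then $3B\epsilon_0\le\zeta^2\psi^2$ and $\epsilon_0\le\zeta\psi$. For $\nu\le1/2$ we have $\psi\ge\max\{\sqrt{2/\pi},|\Phi^{-1}(\nu)|\}$, so $\epsilon_0\ge\zeta^3/800$.

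### A. The Weights

Let $I(p)=\phi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. It satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$. Define

$$J(d)=\frac1{\nu N}\sum_nI(\nu Nd_n),\qquad G_\beta(S)=\min_{d\in\mathcal D}\{\langle d,S\rangle-\beta J(d)\}.$$

By concavity $0\le J\le\psi$, with $J=\psi$ at the uniform weighting. Hence $G_\beta\le\mu$ and $G_\beta(0)=-\beta\psi$. The unique minimizer, which is also $\nabla G_\beta(S)$, equals $D(S/\beta)$, where

$$D_n(Z)=\Phi(\rho-Z_n)/(\nu N)$$

and $\rho$ makes the entries sum to one.

*Lemma 1:* For $h\in[-1,1]^N$,

$$\Big\|\frac{d}{dt}D(Z+th)\Big\|_1\le J(D(Z+th)),\quad \Big|\frac{d}{dt}J(D(Z+th))\Big|\le B,\quad \Big\|\frac{d}{dt}D(e^tZ)\Big\|_1\le B .$$

The proof is in Appendix I-A.

### B. Updating the Ensemble

Fix a number $M$ of updates and put

$$\sigma=(1+\zeta)^2\psi/\sqrt M,\qquad \omega=\zeta\sigma^2/(6\epsilon_0).$$

We require $\sigma\le\epsilon_0$, which implies $M\ge\zeta^{-2}$. For any number $\kappa\in(0,\epsilon_0^2]$,

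$$M\ge e^{22\zeta}\psi^2/\kappa\quad\Longrightarrow\quad\sigma^2\le e^{-18\zeta}\kappa\le\epsilon_0^2.\tag{3}$$

The barrier parameters are $\beta_M=\sqrt{\zeta M}$ and $\beta_{k-1}=\beta_k+1/(2\beta_k)$. Squaring and summing gives $\beta_0^2\le(1+\zeta)M+1/(4\zeta)\le(1+\zeta)^2M$.

Start with $S_0=0$ and $z^0=D(0)$. The $k$-th *update*, with hypothesis $h_k$ and step length $\eta_k$, is

$$\alpha_k=\frac{\beta_k\eta_k}{J(D(S_{k-1}/\beta_k))+\zeta\psi},\qquad S_k=S_{k-1}+\alpha_kh_k,\qquad z^k=D(S_k/\beta_k).\tag{4}$$

*Lemma 2:* Let $h_k\in[-1,1]^N$ and $0<\eta_k\le3\epsilon_0$ be arbitrary. Then $\|z^k-z^{k-1}\|_1\le\eta_k+\omega$, and the ensemble $f=S_M/\sum_k\alpha_k$ satisfies

$$\mu(f)\ge\min_k\Big[\langle z^{k-1},h_k\rangle-\omega-\frac{\sigma^2+\eta_k^2}{2\eta_k}\Big].\tag{5}$$

*Proof:* Put $Z=S_{k-1}/\beta_k$ and $J_+=J(D(Z))+\zeta\psi$. By Lemma 1,

$$\|D(Z)-z^{k-1}\|_1\le B\ln(\beta_{k-1}/\beta_k)\le B/(2\zeta M)\le\omega .$$

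For $0\le t\le\eta_k/J_+$ we have $Bt\le\zeta\psi$, so $J(D(Z+th_k))\le J_+$. It follows that $\|D(Z+th_k)-z^{k-1}\|_1\le\omega+tJ_+$. The right endpoint gives the first claim. Integrating the gradient along this segment gives

$$G_{\beta_k}(S_k)-G_{\beta_k}(S_{k-1})\ge\alpha_k\big(\langle z^{k-1},h_k\rangle-\omega-\eta_k/2\big).$$

Inserting $D(Z)$ into the minimum that defines $G_{\beta_{k-1}}(S_{k-1})$ gives

$$G_{\beta_k}(S_{k-1})-G_{\beta_{k-1}}(S_{k-1})\ge\frac{J_+}{2\beta_k}-\zeta\psi(\beta_{k-1}-\beta_k).$$

By the inequality of arithmetic and geometric means,

$$\frac{J_+}{2\beta_k}\ge\sigma-\frac{\beta_k\sigma^2}{2J_+}=\sigma-\frac{\alpha_k\sigma^2}{2\eta_k}.$$

Now sum over $k$. We find that $\mu(S_M)$ is at least the $\alpha$-weighted sum of the brackets in (5), plus $M\sigma-(1+\zeta)\psi\beta_0\ge0$. Since $\mu$ is positively homogeneous, (5) follows. ■

## IV. LEVERAGING WITH WARM STARTS

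Both algorithms keep the edge of the latest hypothesis above a level. The learner only has to restore the small amount of edge lost in the last update. The ensemble, however, profits from the full height of that edge above the target margin. Progress is therefore linear in the gain of the learner. Updates that push the latest edge down to a target level were used for margin maximization in [15].

### A. Testing the Base Learner

Let $r$ and $e\ge r$ be the edges of the reference and of the answer. Given a level $\ell$ and a required gain $g>0$, we say that the call is

- *accepted* if $e\ge\ell+g$,
- *rejected* if $e<\min(r,\ell)+g$,
- *climbing* otherwise, in which case $r<\ell$ and $e\ge r+g$.

*Lemma 3:* If $g\le\tau(x)$ and a call with weighting $d$ is rejected, then $\Gamma(d)<\ell+x$.

*Proof:* Let $y=\Gamma(d)-r$. Since $\tau(y)\le e-r<\tau(x)$, we have $y<x$. Hence $\Gamma(d)\le e+y-\tau(y)\le e+x-\tau(x)<\ell+x$. ■

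### B. An Algorithm for Unknown τ

The right level and step length depend on $\tau$ and $\mu^*$. We try candidates in order of decreasing promised margin and never discard an update.

A *trial* is a triple $(u,v,\ell)$. Its scale is $u=2^j\sigma\le2\epsilon_0$ for an integer $j\ge0$. The target $v\in[-2,2]$ and the level $\ell$ are integer multiples of $\zeta u$ with $-\sigma\le\ell-v\le u$. The step length of the trial is $\eta(\ell-v)$, where

$$\eta(y)=\sqrt{y^2+\sigma^2}-y=\frac{\sigma^2}{\sqrt{y^2+\sigma^2}+y}.$$

Every trial satisfies

$$\frac{\omega}{\zeta}=\frac{\sigma^2}{6\epsilon_0}\le\frac{\sigma^2}{3u}\le\eta(\ell-v)\le3\epsilon_0.\tag{6}$$

**Algorithm 1** Leveraging with unknown modulus

```
argument: sample, ν, ζ, number of updates M
returns:  convex combination of hypotheses
  List all trials by nonincreasing v and take the first
  Set k = 0 and h = starting function
  while k < M and a trial (u, v, ℓ) is left
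    h = L(z^k, h); test the call with level ℓ and gain η(ℓ−v) + ω
    if accepted: k = k+1; perform update (4) with h and η(ℓ−v)
    if rejected: take the next trial
  endwhile
  return the ensemble if k = M, and h otherwise
```

*Proposition 4:* Let the learner be τ-optimal for some modulus $\tau$. Algorithm 1 makes at most $(1+\zeta)M$ calls. If $\epsilon\le\epsilon_0$ and $M\ge e^{22\zeta}\psi^2/\kappa(\epsilon)$, it returns an $\epsilon$-solution.

*Proof:* We first count the calls that are not accepted. Between updates the reference edge does not decrease. By (6), there are thus at most $12\epsilon_0/\sigma^2$ climbing calls before the first update.

After an update under a trial $(u',v',\ell')$, the reference edge is at least $\ell'$ by Lemma 2. That trial has no further climbing calls. During a later trial $(u,v,\ell)$, and until the next update, the reference edge is at least $\ell'\ge v'-\sigma\ge\ell-2u$. By (6), this trial has at most $1+6u^2/\sigma^2$ climbing calls. Together with its rejection this makes at most $8u^2/\sigma^2$ calls.

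There are at most $15/(\zeta^2u)$ trials of scale $u$, and the scales sum to at most $4\epsilon_0$. So the number of calls that are not accepted is at most

$$\frac{12\epsilon_0}{\sigma^2}+\frac{480\epsilon_0}{\zeta^2\sigma^2}\le\frac{\zeta\psi^2}{\sigma^2}\le\zeta M .$$

We turn to the accuracy. For $\eta=\eta(\ell-v)$ we have $(\sigma^2+\eta^2)/(2\eta)=\ell-v+\eta$. Each bracket in (5) is therefore at least the target $v$ of its trial. It suffices to find one trial with $v>\mu^*-\epsilon$ that cannot be rejected.

Let $\theta$ attain the maximum in (1), let $x=\epsilon-\theta$, and let $u$ be the smallest scale with $u\ge\theta$. Among the multiples of $\zeta u$, let $v$ be the least one strictly above $\mu^*-\epsilon$, and let $\ell$ be the greatest one not above $\mu^*-x$. Then $\theta-2\zeta u\le\ell-v\le\theta$.

Either $u=\sigma$ or $\theta>u/2$. In both cases $(u,v,\ell)$ is a trial, and on $[\ell-v,\theta]$ we have $|(\ln\eta)'(y)|=(y^2+\sigma^2)^{-1/2}\le4/u$. By (6) and (3), the required gain satisfies

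$$g\le(1+\zeta)e^{8\zeta}\eta(\theta)\le\sqrt{\theta^2+e^{18\zeta}\sigma^2}-\theta\le\sqrt{\theta^2+\kappa(\epsilon)}-\theta=\tau(x).$$

The second inequality holds because $t\mapsto\sqrt{\theta^2+t^2}-\theta$ is convex and vanishes at $0$. By Lemma 3, a rejection would give $\Gamma(d)<\ell+x\le\mu^*$, which is impossible. ■

### C. Working at a Smaller Scale

A learner may be relatively better at small gaps than at gaps of size $\epsilon$. To use this, we query it at $(1-\lambda)c+\lambda z^k$, where $c\in\mathcal D$ is an anchor with a certified bound $\Gamma(c)\le U$. The queries then move more slowly by the factor $\lambda$, and each rejection provides a better anchor. Such mixtures occur in gradient sliding [16] and in schedule-free optimization [17]. Moving the anchor only after a certified decrease is an idea from bundle methods (cf. [18]).

Fix $\epsilon\le\epsilon_0$ and $\lambda\in(0,1]$, and write $\kappa=\kappa_\lambda(\epsilon)$. Let $\theta$ attain the maximum in (1) for $\tau_\lambda$, and put

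$$s=\tau_\lambda(\epsilon-\theta),\quad x=\lambda(\epsilon-\theta),\quad \chi=\frac{\zeta\kappa}{2s},\quad \eta=(1-2\zeta)s,\quad M=\lceil e^{22\zeta}\psi^2/\kappa\rceil .$$

Then $\tau(x)=\lambda s$, $s\le\epsilon$ and $\kappa=s(s+2\theta)\le2\epsilon s$. By (3), $\omega\le\zeta s$.

**Algorithm 2** One stage of anchored leveraging

```
argument: sample, ν, ζ, τ, ε, λ, anchor c, bound U with Γ(c) ≤ U ≤ 1
returns:  convex combination of hypotheses, new anchor, new bound
  Set k = 0 and h = starting function
  while k < M
    d = (1−λ)c + λ z^k
    h = L(d, h); test the call with level ℓ = U − λχ − x and gain λs
    if accepted: k = k+1; perform update (4) with h and η
    if rejected: c = d; U = U − λχ
  endwhile
  return the ensemble, c, U
```

*Proposition 5:* Let $\tau$ be a modulus, $\epsilon\le\epsilon_0$ and $0<\lambda\le1$. With $C=21/(\zeta^2\epsilon_0)$, a sequence of stages finds an $\epsilon$-solution in at most

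$$\frac{e^{23\zeta}\psi^2+C\lambda^{-1}\epsilon\ln(1/\epsilon)}{\kappa_\lambda(\epsilon)}$$

calls.

*Proof:* We analyze one stage, and then chain stages so that each starts from a good anchor.

By Lemma 3, the inequality $\Gamma(c)\le U$ is preserved. In particular $U\ge\mu^*$ throughout. At an accepted call,

$$(1-\lambda)U+\lambda\langle z^k,h\rangle\ge e\ge U-\lambda\chi-x+\lambda s .$$

Since $\theta+s=\kappa/(2s)+s/2$, this gives

$$\langle z^k,h\rangle\ge U-\epsilon+(1-\zeta)\frac{\kappa}{2s}+\frac s2 .$$

We have $\omega+\eta/2\le s/2$, and $\sigma^2/(2\eta)<(1-\zeta)\kappa/(2s)$ by (3). As $U$ never increases, Lemma 2 yields $\mu(f)>U-\epsilon$ for its final value. Thus $f$ is an $\epsilon$-solution, and the final bound satisfies $U<\mu^*+\epsilon$.

Suppose that initially $U-\mu^*\le E$, where $E\ge\epsilon$. There are at most $E/(\lambda\chi)$ rejections. To count the climbing calls, consider the integer $\lceil[\ell-r]_+/(\lambda s)\rceil$, where $r$ is the current reference edge.

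- It starts at no more than $3/(\lambda s)$.
- A climbing call lowers it by at least one.
- After an update it is zero, since $d$ moves by at most $\lambda(\eta+\omega)\le\lambda s$.
- A rejection raises it by at most $\lceil2/s\rceil$, since $d$ moves by at most $2\lambda$.

The number of calls that are not accepted is therefore at most

$$\frac3{\lambda s}+\frac{E}{\lambda\chi}\cdot\frac3s\le\frac{6\epsilon}{\lambda\kappa}+\frac{6E}{\zeta\lambda\kappa}\le\frac{7E}{\zeta\lambda\kappa}.\tag{7}$$

Let $j_0\le\ln(1/\epsilon)$ be the largest integer with $\epsilon\zeta^{-j_0}\le\epsilon_0$. Run stages $j=j_0,\dots,0$ with parameters $\epsilon_j=\epsilon\zeta^{-j}$ and $\lambda_j=\lambda\zeta^j$, starting from the uniform anchor and $U=1$. Note that $\kappa_{\lambda_j}(\epsilon_j)=\zeta^{-2j}\kappa$.

For $j<j_0$ we may take $E=\epsilon_j/\zeta$, and (7) becomes $7\epsilon/(\zeta^2\lambda\kappa)$. For $j=j_0$ we take $E=2$, which costs at most $2/\epsilon_0$ times as much. These terms add up to at most $C\epsilon\ln(1/\epsilon)/(\lambda\kappa)$. Rounding $M$ up costs a factor of at most $1+\zeta^2$ in each stage. The accepted calls thus number at most

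$$\frac{1+\zeta^2}{1-\zeta^2}\cdot\frac{e^{22\zeta}\psi^2}{\kappa}\le \frac{e^{23\zeta}\psi^2}{\kappa}.\qquad■$$

## V. PROOF OF OPTIMALITY

We construct a resisting oracle in the sense of [19]. It takes the known hypothesis $\bar h$ with the best edge and returns a noisy copy of $a\bar h+b$. Meanwhile it maintains a weighting under which every returned hypothesis has edge zero. The first lemma chooses $a$ and $b$. The second shows that maintaining the weighting uses about $b^2/(1-a^2)$ of a total budget $\psi^2$.

### A. Choosing the Answer

*Lemma 6:* Let $\tau$ be regular, $\kappa=\kappa(\epsilon)$ and $0\le r<\epsilon$. There are $a\in[0,1)$ and $b>0$ with

$$b^2=\kappa(1-a^2),\quad 1-a^2\ge\kappa/\epsilon^2,\quad a\epsilon+b\le\epsilon,\quad ar+b\ge r+\tau(\epsilon-r).$$

*Proof:* Let $r_0=(\epsilon^2-\kappa)/(2\epsilon)$, $\bar r=\min(r,r_0)$ and $R=\sqrt{\bar r^2+\kappa}$. Then $R+\bar r\le\epsilon$, with equality if $\bar r=r_0$. Take $a=\bar r/R$ and $b=\kappa/R$. We get $1-a^2=\kappa/R^2$ and $b/(1-a)=R+\bar r$, which give the first three claims.

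By (1), $a\bar r+b=R\ge\bar r+\tau(\epsilon-\bar r)$. This is the last claim if $r\le r_0$. If $r>r_0$, then $b=(1-a)\epsilon$, and the inequality reads $(1-a)(\epsilon-r_0)\ge\tau(\epsilon-r_0)$. By regularity $(1-a)(\epsilon-r)\ge\tau(\epsilon-r)$, as required. ■

### B. Maintaining a Weighting

We need a Lipschitz version of $I$. Put $\Lambda=\sqrt{q^2+2\ln(1/\zeta)}\le q/\zeta$ and $p_0=\Phi(-\Lambda)$, and let

$$\tilde I(p)=\frac{I(p_0+(1-2p_0)p)-I(p_0)}{1-2p_0}.$$

This function vanishes at $0$ and $1$. It satisfies $0\le\tilde I\le1$, $|\tilde I'|\le\Lambda$ and $\tilde I\,|\tilde I''|\le1$. Also $\tilde I(\nu)\ge I(\nu)-\phi(\Lambda)\ge(1-\zeta)I(\nu)$.

Consider a finite probability space with expectation $\mathbb E$. A *selector* is a function $p$ with values in $[0,1]$ and $\mathbb Ep=\nu$. Its potential is $W(p)=\mathbb E\tilde I(p)/\nu$. Under the uniform measure on the sample, a selector gives the weighting $p/(\nu N)\in\mathcal D$.

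*Lemma 7:* Let $p$ be a selector with $W(p)\ge\zeta\psi$, and let $w=\tilde I(p)$. Let $\mathcal V$ be a linear space of functions containing the constants and a function $\bar h$ with $|\bar h|\le1$. Let $0\le a<1$ and $0\le b'\le b\le2\epsilon_0(1-a)$. Suppose that $h=a\bar h+b+\xi$ satisfies

(i) $|h|\le1$ and $\mathbb E[w(1-h^2)]\le\zeta(1-a^2)\mathbb Ew$;

(ii) $\xi$ is orthogonal to $p$, to $w\tilde I'(p)$ and to $w\mathcal V$.

Then there is a selector $p'$ with $\mathbb E[p'f]=\mathbb E[pf]$ for all $f\in\mathcal V$, such that

$$\mathbb E[p'h]=a\,\mathbb E[p\bar h]+\nu(b-b'),\qquad W(p')^2\ge W(p)^2-\frac{b'^2}{(1-3\zeta)(1-a^2)} .$$

The proof is in Appendix I-B. We call $b'^2/(1-a^2)$ the *cost* of the step. The selector $p\equiv\nu$ has $W\ge(1-\zeta)\psi$. Starting from it, the condition $W\ge\zeta\psi$ persists as long as

$$\text{total cost}\le(1-5\zeta)\psi^2.\tag{8}$$

### C. The Lower Bound and the Main Theorem

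*Proposition 8:* Let $\tau$ be regular, $\epsilon\le\epsilon_0$, $\kappa=\kappa(\epsilon)$ and $T<(1-5\zeta)\psi^2/\kappa$. Consider an algorithm that starts from $0$, makes at most $T$ calls, and may also use the negatives of known hypotheses.

(a) If the algorithm is deterministic and $N\ge4\psi\epsilon^2/(\nu\zeta^2\kappa^2)$, it fails to find an $\epsilon$-solution for some finite, complementation closed $\mathcal H$ and some τ-optimal learner.

(b) If it is randomized and $N$ is large enough, it fails with probability greater than $1/2$ on some such instance.

*Proof:* We prove (a) here and (b) in Appendix II. Let $h_0=0$. We maintain a selector $p$ orthogonal to all answers, starting with $p\equiv\nu$.

At call $t$, with weighting $d^t$, let $\bar h$ have the largest edge $r_t\ge0$ among $\pm h_0,\dots,\pm h_{t-1}$. If $r_t\ge\epsilon$, return $h_t=\bar h$. Otherwise take $a,b$ from Lemma 6 and let $\mathcal V=\operatorname{span}(1,h_1,\dots,h_{t-1})$.

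Consider all $h\in[-1,1]^N$ for which $\xi=h-a\bar h-b$ satisfies (ii) and is orthogonal to $d^1,\dots,d^t$. This polytope contains $a\bar h+b$ and is cut out of the cube by at most $2T+2\le4\psi^2/\kappa$ equations. Return a vertex $h_t$. As in the rounding argument of Beck and Fiala [20], at most $4\psi^2/\kappa$ of its entries differ from $\pm1$. Hence

$$\mathbb E[w(1-h_t^2)]\le\frac{4\psi^2}{\kappa N}\le\frac{\zeta^2\nu\psi\kappa}{\epsilon^2}\le\zeta(1-a^2)\mathbb Ew .$$

Lemma 7 with $b'=b$ now updates the selector at cost $\kappa$. By (8), this can be done $T$ times.

Let $\mathcal H$ consist of $\pm h_0,\dots,\pm h_T$ and the constants $\pm\epsilon$. Then $\mu^*\ge\epsilon$, while the final selector shows that the output has $\mu(f)\le0$.

It remains to check (2) for this $\mathcal H$. Fix $t$ and put $R=\max(r_t,\epsilon)$. The noise of every new hypothesis created at call $t$ or later is orthogonal to $d^t$. By induction, its edge under $d^t$ has absolute value at most $aR+b\le R$. Thus $\Gamma(d^t)=R$.

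If $r_t\ge\epsilon$, the answer was an exact maximizer. Otherwise its edge is at least $r_t+\tau(\epsilon-r_t)$. The reference has some edge $r\le r_t$, and $r+\tau(\epsilon-r)$ is nondecreasing in $r$. So (2) holds. ■

We can now combine the three propositions.

***Theorem 9:*** *Let $\nu\in(0,1)$ and $\zeta\in(0,1/8]$. Let $\tau$ be any modulus, $0<\epsilon\le\epsilon_0$ and $C=21/(\zeta^2\epsilon_0)$. Then*

$$\frac{(1-5\zeta)\,\psi^2}{\sup_{0<\lambda\le1}\kappa_\lambda(\epsilon)}\;\le\;T^*(\epsilon)\;\le\;\inf_{0<\lambda\le1}\frac{e^{23\zeta}\psi^2+C\lambda^{-1}\epsilon\ln(1/\epsilon)}{\kappa_\lambda(\epsilon)} .$$

*The upper bound is attained deterministically for every $\mathcal H\subseteq[-1,1]^N$. The lower bound already holds for finite, complementation closed sets. Moreover, Algorithm 1 finds an $\epsilon$-solution within any budget of $T\ge e^{24\zeta}\psi^2/\kappa(\epsilon)$ calls, without knowing $\tau$ or $\epsilon$.*

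*In particular, for regular $\tau$,*

$$T^*(\epsilon)=(1+o(1))\,\frac{\psi^2}{\kappa(\epsilon)}\qquad(\epsilon\to0).$$

*This holds for each $\nu$, uniformly in $\tau$, and it is also uniform in $\nu\le1/2$.*

*Proof:* The upper bound is Proposition 5. The claim on Algorithm 1 is Proposition 4 with $M=\lfloor T/(1+\zeta)\rfloor$. This $M$ is at least $e^{22\zeta}\psi^2/\kappa(\epsilon)$, because $\psi^2/\kappa(\epsilon)\ge\zeta^{-2}$.

For the lower bound let $\hat\tau=\sup_\lambda\tau_\lambda\ge\tau$. As a supremum of moduli it is a modulus. It is regular, since $\hat\tau(y)/y=\sup_{x\le y}\tau(x)/x$. Its quantity (1) equals $\sup_\lambda\kappa_\lambda(\epsilon)$. Every $\hat\tau$-optimal learner is τ-optimal, so Proposition 8 for $\hat\tau$ gives the bound.

If $\tau$ is regular, then $\hat\tau=\tau$. Take $\lambda=1$, and let first $\epsilon$ and then $\zeta$ tend to zero. ■

Restarting Algorithm 1 with doubling budgets and keeping the best ensemble loses only a constant factor. This yields a single sequence that converges at the stated order for every $\tau$ at once. Its limit points are optimal, without finiteness or complementation closure of $\mathcal H$.

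### D. Examples and the Original Algorithm

*D.1 Relative accuracy.* For $\tau(x)=\delta x$ one finds $\kappa(\epsilon)=\delta\epsilon^2/(2-\delta)$. Thus $T^*\sim(2-\delta)\psi^2/(\delta\epsilon^2)$, and $\delta$ need not be known.

*D.2 Power laws.* For a modulus $\tau(x)=\delta x^m$ with $m>1$,

$$T^*(\epsilon)\sim\frac{(m+1)^{m+1}}{2m^m}\cdot\frac{\psi^2}{\delta\,\epsilon^{m+1}} .$$

*D.3 Early stopping.* A learner that ends its search once it has gained $s$, and otherwise completes it, has $\tau(x)=\min(x,s)$. For $s\le\epsilon$, the choice $\lambda=s/\epsilon$ gives $\kappa_\lambda(\epsilon)=\epsilon^2$ and

$$T^*(\epsilon)\le e^{23\zeta}\psi^2/\epsilon^2+C\ln(1/\epsilon)/s .$$

So $T^*\sim\psi^2/\epsilon^2$ whenever $s\gg\epsilon^2\ln(1/\epsilon)$, exactly as for an exact learner. The threshold is sharp up to the logarithm. Indeed, if $\mathcal H$ consists of the constant integer multiples of $s$ in $[-1,1]$, a learner that adds only $s$ to the best known constant forces order $1/s$ calls.

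The next result shows that a change of algorithm was necessary. Its proof is in Appendix III.

*Proposition 10:* Fix $\nu$ and the parameters of Algorithm 1 of [1], and let $\epsilon\to0$. For regular $\tau$ and any $\mathcal H\subseteq[-1,1]^N$, all its iterates after $O(\epsilon/\tau(\epsilon/2)^3)$ calls are $\epsilon$-solutions. For every modulus $\tau$, it needs $\Omega(\epsilon/\tau(2\epsilon)^3)$ calls on some finite, complementation closed instance.

## VI. CONCLUSION

We have replaced the limit point theorem of [1] by the exact asymptotic number of calls for every regular modulus, attained without knowledge of the modulus. For other moduli, an anchor lets the algorithm use the learner at a scale where it performs better.

Some questions remain open. The two bounds of Theorem 9 need not meet when the best scale $\lambda\epsilon$ is of order $\epsilon^2\ln(1/\epsilon)$ or smaller. Algorithm 2 needs to know $\tau$. The results concern the worst case over samples and hypothesis sets, so small or structured instances may be easier. We have not optimized $\epsilon_0$ and make no claim about practical running times.

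## APPENDIX

### I. PROOFS OF THE LEMMAS

#### A. Proof of Lemma 1

At a point $Z$ put $y_n=\rho-Z_n$ and $\pi_n=\phi(y_n)/(\nu N)$, so that $\sum_n\pi_n=J$. In this proof a bar denotes the $\pi$-weighted mean. By implicit differentiation, the derivative of $D_n$ in a direction $Y$ is $-\pi_n(Y_n-\bar Y)$.

For $Y=h$, the mean absolute deviation is at most the standard deviation, which is at most $1$. This is the first claim.

Next, $|y|\phi(y)\le q\phi(y)+q\phi(q)$ and $\phi(q)\le I(\nu)$, so $\sum_n\pi_n|y_n|\le2q\psi=B/2$. Since $\partial J/\partial d_n=-y_n$, the derivative in the second claim is $\sum_n\pi_ny_n(h_n-\bar h)$. The norm in the third claim is $\sum_n\pi_n|y_n-\bar y|$. Both are at most $2\sum_n\pi_n|y_n|\le B$ in absolute value. ■

#### B. Proof of Lemma 7

Write $W=W(p)$ and $V=\mathbb E[w\xi^2]$. By (ii), $V=\mathbb E[w(h^2-(a\bar h+b)^2)]$. Also

$$1-(a+b)^2\ge(1-a)(1-2\epsilon_0)(1+a)\ge(1-\zeta)(1-a^2).$$

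With (i) we obtain $V\ge(1-2\zeta)(1-a^2)\nu W$.

Put $y=\nu b'/V$ and $p'=p-yw\xi$. Since $|\xi|\le2$, we have $|y\xi|\le6\epsilon_0/(\zeta\psi)\le\zeta/\Lambda$. As $w\le\Lambda\min(p,1-p)$, the values of $p'$ lie in $[0,1]$. By (ii), inner products with $\mathcal V$ are unchanged. So $p'$ is a selector, and $\mathbb E[p'h]=\mathbb E[p(a\bar h+b)]-yV$ has the stated value.

Between $p$ and $p'$ we have $\tilde I\ge(1-\zeta)w$. Taylor's theorem and $\tilde I|\tilde I''|\le1$ give, pointwise,

$$\tilde I(p')\ge w-y\xi w\tilde I'(p)-\frac{y^2w\xi^2}{2(1-\zeta)} .$$

This is trivially true where $w=0$. Taking expectations,

$$W(p')\ge W-\frac{\nu b'^2}{2(1-\zeta)V}\ge W-\frac{b'^2}{2(1-3\zeta)(1-a^2)W}.$$

Finally, use $W(p')^2\ge W^2+2W(W(p')-W)$. ■

### II. RANDOMIZED ALGORITHMS

We prove Proposition 8(b). The hypothesis set must now be fixed in advance, so the noise is only nearly orthogonal to the queries. This matters only if $r_t$ is just below the best constant hypothesis. We hide that constant so that $T$ comparisons are unlikely to locate it.

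Choose $\kappa'>\kappa(\epsilon)$ with $T\kappa'\le(1-5\zeta)\psi^2$. Let $\epsilon'\in(\epsilon,2\epsilon)$ be close to $\epsilon$. Call $(a,b)$ *admissible* if $0\le a<1$, $0\le b\le(1-a)\epsilon'$ and $b^2\le\kappa'(1-a^2)$.

*Random families.* Consider a finite family of random sign vectors, whose size does not depend on $N$. Each member has a parent $\bar h$, which is $0$ or plus or minus an earlier member, and an admissible pair $(a,b)$. Its entries are generated from fresh independent seeds, with conditional means $a\bar h_n+b$.

Take a subfamily of at most $T$ members that is closed under taking parents. Apply Lemma 7 successively, with $b'=b$, on the probability space of one coordinate. The selector is always a function of the earlier members, so (ii) holds by the conditional mean property. Condition (i) is trivial. By (8) we obtain a selector orthogonal to the subfamily.

Evaluate this selector at the $N$ coordinates. By the law of large numbers, an $o(1)$ correction turns it into a weighting in $\mathcal D$ under which all edges of the subfamily are $o(1)$. There are finitely many subfamilies. Hence every convex combination of such a subfamily, its negatives and $0$ has soft margin at most $o(1)$, in probability as $N\to\infty$.

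*The case $\kappa(\epsilon)=\epsilon^2$.* We may assume $\epsilon'^2\le\kappa'$. Let $\mathcal H$ consist of $Q$ members with $(a,b)=(0,\epsilon')$ and their negatives, and use an exact learner. The average of the members has soft margin at least $\epsilon'-1/(\nu\sqrt Q)-o(1)$. For large fixed $Q$ this exceeds $\epsilon$ by a constant, which proves the claim.

*The case $\kappa(\epsilon)<\epsilon^2$.* By continuity we may assume $\kappa(\epsilon')<\min(\kappa',\epsilon'^2)$. For each $r\in[0,\epsilon')$ there is an admissible pair with

$$a\epsilon'+b<\epsilon',\qquad ar+b>r+\tau(\epsilon'-r).\tag{9}$$

To see this, start from the pair of Lemma 6 for $\epsilon'$. If $r=0$, then $a=0$ and $b<\epsilon'$, and we increase $b$ slightly. If $r>0$, then $a>0$, and we pass to $(a-t,\ b+t(r+\epsilon')/2)$ for small $t>0$.

The same pair works on a compact neighborhood of $r$. We can therefore assign pairs to all $r$ so that, on each compact subinterval of $[0,\epsilon')$, finitely many pairs occur and (9) holds with a uniform slack.

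Let $Q=2^{T+2}$. Choose $\epsilon<\gamma_0<\dots<\gamma_Q<\epsilon'$ inductively, so that $a\gamma_j+b<\gamma_j$ for all pairs assigned to $[0,\gamma_{j-1}]$. Build a random family with one member for every choice of a time $t\le T$, a signed parent of earlier time (or $0$), and a pair assigned to $[0,\gamma_Q]$.

Draw $j$ uniformly from $\{1,\dots,Q\}$. Let $\mathcal H$ consist of $0$, the constants $\pm\gamma_j$, and both signs of each member whose whole ancestry, itself included, uses pairs assigned to $[0,\gamma_{j-1}]$.

Define an ideal run, with $\bar h$ and $r_t$ as in part (a). If $r_t\ge\gamma_j$, return $\bar h$. If $r_t\le\gamma_{j-1}$, return the member with time $t$, parent $\bar h$ and the pair assigned to $r_t$. Otherwise abort.

Fix the seeds and the coins of the algorithm. Until it aborts, the run depends on $j$ only through a sequence of binary outcomes. So fewer than $2^T$ values $r_t$ can occur, and each lies in at most one interval $(\gamma_{j-1},\gamma_j)$. The run therefore aborts with probability at most $1/4$.

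If a member has not been returned before call $t$, its seeds have not influenced $d^t$. On that event, its noise $\xi=h-a\bar h-b$ has $\langle d^t,\xi\rangle$ with conditional second moment at most $\sum_n(d^t_n)^2\le1/(\nu N)$. By Chebyshev's inequality, with probability $1-o(1)$ all these finitely many inner products are smaller in absolute value than all the slacks above. The induction of part (a) then gives $\Gamma(d^t)=\max(r_t,\gamma_j)$, and (9) shows that every ideal answer satisfies (2).

The actual learner follows the ideal run as long as it is defined and satisfies (2), and is exact afterwards. It is always τ-optimal. With probability at least $3/4-o(1)$ the output has soft margin at most $o(1)$, whereas $\mu^*\ge\gamma_0>\epsilon$. Averaging over $j$ and the seeds gives a fixed instance with failure probability above $1/2$. ■

### III. THE ORIGINAL BARRIER ALGORITHM

We prove Proposition 10. We take the pattern weights prescribed by the objective [1, Eq. (18)], scaled to sum to one. The algorithm works with

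$$F=\rho-\frac{\beta}{\nu N}\sum_n\ln\big(1+e^{(\rho-f_n)/\beta}\big).$$

It calls the learner with $d=\nabla_fF$ and reference $f$. If $\nu\langle d,h-f\rangle\le\beta$, it multiplies $\beta$ by a fixed factor in $(0,1)$. It then maximizes $F$ over the segment $[f,h]$, and afterwards over $\rho$. None of these operations decreases $F$.

For optimal $\rho$, $F$ is the minimum over $\mathcal D$ of $\langle d,f\rangle-\frac{\beta}{\nu N}\sum_nH_2(\nu Nd_n)$, where $H_2$ is the binary entropy. With $L=\ln(e/\nu)$, each call therefore satisfies

$$F\le\mu(f)\le\langle d,f\rangle\le F+\beta L.\tag{10}$$

*Upper bound.* Let $y\le2$ and suppose $\Delta=\mu^*-F\ge y$. By (10), the argument of $\tau$ in (2) has been at least $y-\beta L$ at every call so far. So $\beta$ was reduced only while $\beta\ge\min\{y/(2L),\nu\tau(y/2)\}$, and thus $\beta=\Omega(\tau(y/2))$.

If a call does not reduce $\beta$, then $F$ has slope greater than $\beta/\nu$ along the segment, and second derivative at least $-1/(\beta\nu)$. The step $\min(1,\beta^2)$ gains at least $\min(1,\beta)^3/2$. Bringing $\Delta$ from $O(y)$ to below $y$ hence takes $O(y/\tau(y/2)^3)$ such calls.

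By regularity, the sum over $y=2^i\epsilon\le2$ is $O(\epsilon/\tau(\epsilon/2)^3)$. There are only $O(\ln(1/\tau(\epsilon/2)))$ reductions of $\beta$ during this time. Since $\Delta$ never increases and $\mu(f)\ge F$, all later iterates are $\epsilon$-solutions.

*Lower bound.* Take $\zeta=1/8$ and $s=\tau(2\epsilon)$. If $s>\epsilon/2$, the claim follows from Proposition 8(a) for an exact learner. So let $s\le\epsilon/2$.

We modify that construction, using the constants $\pm2\epsilon$ and a sufficiently large $N$. Let $r$ be the reference edge. If $r_t\ge2\epsilon$, return $\bar h$. Otherwise put $b=r+\tau(2\epsilon-r)$, so that $b\le\min(2\epsilon,[r]_++s)$. If $b\le r_t$, return $\bar h$. If not, create a new hypothesis with $a=0$ and this $b$. As before, $\Gamma(d^t)=\max(r_t,2\epsilon)$ and (2) holds.

We maintain a level $v$ and a selector with $|\mathbb E[ph]|\le\nu v$ for all answers $h$, by using $b'=[b-v]_+$ in Lemma 7. Then $\mu(f)\le v$, and (10) gives $b'\le\beta L+s$.

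While $\beta\ge s$, keep $v=s$. A new hypothesis with $r<0$ costs nothing. One with $r\ge0$ gains at most $s$, so it triggers a reduction of $\beta$, and it costs at most $\min\{2\epsilon,(L+1)\beta\}^2$. The total cost of this phase is $O(\epsilon^2\ln(1/\epsilon))\le\psi^2/8$. If the phase does not end within the claimed number of calls, we are done.

Let $p^\circ$ be the selector at the end of this phase. We make all later noise orthogonal to $p^\circ$ as well, so that each later new hypothesis has $\mathbb E[p^\circ h]=\nu b$.

From now on $b\le v+(L+1)s$. By (8), we can answer $\lfloor\psi^2/(4(L+1)^2s^2)\rfloor$ calls at the current level. We then raise $v$ by $(L+1)s$ and reset the selector to $p^\circ$. This preserves the invariant and restores the budget.

There are $\Omega(\epsilon/s)$ such rounds with $v\le\epsilon$. During all of them $\mu(f)\le\epsilon\le\mu^*-\epsilon$. This gives $\Omega(\epsilon/s^3)$ calls. ■

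## REFERENCES

[1] G. Rätsch, S. Mika, B. Schölkopf, and K.-R. Müller, "Constructing boosting algorithms from SVMs: an application to one-class classification," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 24, 2002.

[2] M.K. Warmuth, K. Glocer, and G. Rätsch, "Boosting algorithms for maximizing the soft margin," in *Proc. NIPS*, 2007.

[3] M.K. Warmuth, K. Glocer, and S.V.N. Vishwanathan, "Entropy regularized LPBoost," in *Proc. ALT*, 2008.

[4] S. Shalev-Shwartz and Y. Singer, "On the equivalence of weak learnability and linear separability: new relaxations and efficient boosting algorithms," in *Proc. COLT*, 2008.

[5] R. Mitsuboshi, K. Hatano, and E. Takimoto, "Boosting as Frank-Wolfe," arXiv:2209.10831, 2022.

[6] P. Klein and N.E. Young, "On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Computing*, vol. 44, 2015.

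[7] V.N. Temlyakov, "Greedy approximation in convex optimization," arXiv:1206.0392, 2012.

[8] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher, "Block-coordinate Frank-Wolfe optimization for structural SVMs," in *Proc. ICML*, 2013.

[9] A. Yurtsever, O. Fercoq, F. Locatello, and V. Cevher, "A conditional gradient framework for composite convex minimization with applications to semidefinite programming," in *Proc. ICML*, 2018, arXiv:1804.08544.

[10] G. Braun, S. Pokutta, and D. Zink, "Lazifying conditional gradient algorithms," arXiv:1610.05120, version of 2018.

[11] Y. Freund, "An adaptive version of the boost by majority algorithm," *Machine Learning*, vol. 43, 2001.

[12] Z. Wang and R.V. Kohn, "A new approach to drifting games, based on asymptotically optimal potentials," arXiv:2207.11405, 2022.

[13] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel J. Mathematics*, vol. 27, 1977.

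[14] S.G. Bobkov, "An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space," *Annals of Probability*, vol. 25, 1997.

[15] G. Rätsch and M.K. Warmuth, "Efficient margin maximizing with boosting," *J. Machine Learning Research*, vol. 6, 2005.

[16] G. Lan, "Gradient sliding for composite optimization," *Mathematical Programming*, vol. 159, 2016.

[17] A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, and A. Cutkosky, "The road less scheduled," in *Proc. NeurIPS*, 2024.

[18] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Mathematical Programming*, vol. 69, 1995.

[19] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, 1981.
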